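\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\AAA{{\mathbf A}}
\def\BBB{{\mathbf B}}
\def\EEE{{\mathbf E}}
\def\PPP{{\mathbf P}}
\def\WWW{{\mathbf W}}
\def\ZZZ{{\mathbf Z}}
\def\CC{{\mathcal C}}
\def\KK{{\mathcal K}}
\def\TT{{\mathcal T}}
\def\dd{\,\mathrm{d}}

\title{Optimal disturbance sampling for dynamic programming under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper determines how many points are needed to represent the
  random disturbance of a discounted Markov decision process that is
  convex in a $d$-dimensional state. Whatever the law and the dimension
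  of the disturbance, some $n$-point sampling gives a fixed point within
  $O(n^{-1/2-3/(2d)})$ of the value function, uniformly on compact sets,
  and this order cannot be improved. Monte Carlo sampling never has this
  order in the worst case, and neither do local averages when
  $d\geq2$. The result rests on a sharp theorem for averages of convex
  functions, which extends the optimal approximation of zonoids from
  sums of segments to sums of arbitrary convex bodies. If the problem is
  also convex in a bounded $d'$-dimensional disturbance, a random
  sampling that ignores the rewards attains the exponent $1/2+3/(2d')$.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Convexity, Discrepancy, Markov decision
processes, Scenario reduction, Zonoids

\section{Introduction}
\label{sec_intro}

Value iteration on an uncountable state space requires an expectation at
every state and in every step. The usual remedy is to replace the law of
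the driving disturbance $W$ with $n$ weighted points. Informally, the
Bellman operator
$$
(\TT v)(z)=\max_{a\in\AAA}\Big(r(z,a)+\beta\,\EE[v(f(W,z,a))]\Big)
$$
gives way to
$$
(\TT^{(n)} v)(z)=\max_{a\in\AAA}\Big(r(z,a)+\beta\sum_{k=1}^n\rho_k\,v(f(w_k,z,a))\Big),
$$
where the same points and weights serve all states $z\in\RR^d$. Following
Hinz \cite{hinz}, Yee \cite{yee_finite,yee} studied such schemes for
value functions that are convex in $z$. The analysis there concerns
convergence without rates, and local averages are recommended because
they minimize a mean square error \cite[Section 4.2]{yee}. Two questions
remain:
\begin{itemize}
\item How close to the value function can the fixed point of an
  $n$-point sampling be?
\item Do the standard samplings achieve this accuracy?
\end{itemize}
Monte Carlo sampling gives the order $n^{-1/2}$
\cite{shapiro,chen_isik_milz}. For a $d'$-dimensional disturbance, methods
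based on the Wasserstein distance give $n^{-1/d'}$
\cite{dupacova,pflug_pichler}, and local averages give at best
$n^{-2/d'}$ in general. Henrion and R\"omisch \cite{henrion_romisch}
pose the corresponding problem of optimal scenarios for two-stage
stochastic programs.

This paper shows that the answer to the first question is
$n^{-\gamma_d}$, where
$$
\gamma_d:=\frac12+\frac3{2d},
$$
and that the answer to the second is no. Thus accuracy $\varepsilon$ takes
$\varepsilon^{-2d/(d+3)}$ points, up to a constant factor, in the worst
case. The main step is the following inequality. Suppose $h(w,z)$ is
integrable in $w$, and is convex and $L(w)$-Lipschitz in $z$ on the unit
ball of $\RR^d$. Then for $n\geq192$ there are points $w_k$ and
probabilities $\rho_k$ with
\begin{equation}\label{headline}
  \sup_{|z|<1}\Big|\EE[h(W,z)]-\sum_{k=1}^n\rho_k\,h(w_k,z)\Big|
  \leq C\sqrt d\;\EE[L(W)]\;n^{-\gamma_d},
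\end{equation}
where $C$ is an absolute constant. The disturbance may take values in any
measurable space. The exponent is optimal for every $d$, and the whole
right side is optimal up to an absolute constant when $d$ is large and
$d\leq n\leq e^{cd}$.

The closest earlier work treats $h(w,z)=|\langle w,(1,z)\rangle|$. This
is the problem of approximating a zonoid by a sum of $n$
segments. Bourgain, Lindenstrauss and Milman \cite{blm} proved the lower
bound $n^{-\gamma_d}$. Following \cite{bl}, Matou\v{s}ek \cite{matousek}
matched it for $d\geq4$, and Siegel \cite{siegel} settled the remaining
dimensions. From \cite{matousek,siegel} this paper borrows the plan of
thinning the support repeatedly by partial colourings, and from
\cite{siegel} the use of unequal weights. Their proofs use the fact that
the kinks lie on hyperplanes, whose half-spaces have finite
Vapnik--Chervonenkis dimension. The kinks of a value function follow
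exercise boundaries and have no such structure. For general norms as
summands, the sparsifiers of \cite{jlls} achieve a relative error
$\varepsilon$ with $\varepsilon^{-2}d$ terms, up to logarithms. The new
observation here is that a grid adapted to the \emph{average} of many
convex functions supplies good tangents for all of them at once, in mean
square. The grid itself is a net in Minty's coordinates \cite{minty}, as
in Dudley's approximation of a single convex body \cite{dudley}.

Sections \ref{sec_problem} and \ref{sec_iteration} describe the decision
process and its sampled version. Section \ref{sec_convergence} proves
\eqref{headline} and the rate for the fixed points. The sampling found
there depends on the rewards. Section \ref{sec_random} gives one that
does not, provided that there is also convexity in the
disturbance. Lower bounds on the error follow in Section
\ref{sec_lower}. Section \ref{sec_examples} treats perpetual Bermudan
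options, partially observable processes and Minkowski sums, and Section
\ref{sec_conclusion} lists what is left open.

\section{Problem setting}
\label{sec_problem}

The notation follows \cite{yee}, but no result from there is used. The
state $(P_t,Z_t)$ lies in $\PPP\times\ZZZ$, where $\PPP$ is finite and
$\ZZZ\subseteq\RR^d$ is open and convex. Actions come from a finite set
$\AAA$. Under action $a$, the discrete component moves from $p$ to $p'$
with probability $\alpha^a_{p,p'}$. Independently of this move,
$$
Z_{t+1}=f(W_{t+1},P_t,Z_t,a).
$$
The disturbances $W_t$ are independent with common law $\mu$ on a
measurable space $\WWW$. The function $f$ takes values in $\ZZZ$ and is
measurable in $w$. The reward is $r(p,z,a)$ and the discount factor is
$\beta\in(0,1)$. For a measurable function $v$ on $\PPP\times\ZZZ$, put
\begin{gather*}
  H^av(w,p,z)=\sum_{p'\in\PPP}\alpha^a_{p,p'}\,v(p',f(w,p,z,a)),\qquad
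  \KK^av(p,z)=\int H^av(w,p,z)\,\mu(\mathrm{d}w),\\
  \TT v(p,z)=\max_{a\in\AAA}\big(r(p,z,a)+\beta\KK^av(p,z)\big).
\end{gather*}

\begin{assumption}\label{assConvex}
  The reward $r$ is convex in $z$ and the transition function $f$ is
  affine in $z$.
\end{assumption}

In Section \ref{sec_convergence}, this assumption serves only to make
$H^av$ convex in $z$ for the functions $v$ met in value iteration.

\begin{assumption}\label{assContract}
  There are continuous functions $1\leq b\leq\bar b$ on $\ZZZ$, a
  constant $c_r>0$ and a measurable $\Lambda:\WWW\to[1,\infty)$ such
  that, for all arguments,
  $$
  |r(p,z,a)|\leq c_rb(z),\quad b(f(w,p,z,a))\leq\Lambda(w)b(z),\quad
  \bar b(f(w,p,z,a))\leq\Lambda(w)\bar b(z).
  $$
  Moreover, $\lambda:=\beta\int\Lambda\dd\mu<1$.
\end{assumption}

This is a pathwise form of the usual bounding function
condition. Errors will be measured against $\bar b$, which has to grow a
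little faster than $b$. Below, $2\EEE$ denotes the dilation of an
ellipsoid $\EEE$ by the factor two about its centre.

\begin{assumption}\label{assCover}
  The set $\ZZZ$ is a countable union of nonempty sets $\ZZZ_j$, each
  contained in an open ellipsoid $\EEE_j$ with $2\EEE_j\subseteq\ZZZ$. With
  $b_j=\sup_{2\EEE_j}b$ and $\bar b_j=\inf_{\ZZZ_j}\bar b$, it holds that
  $$
  \Theta:=\sum_j(b_j/\bar b_j)^{2d/3}<\infty .
  $$
\end{assumption}

For example, Assumption \ref{assCover} holds when
\begin{equation}\label{polyWeights}
  \ZZZ=\RR^d,\quad b(z)=(1+\eta|z|)^s,\quad \bar b(z)=(1+\eta|z|)^{s'},
  \qquad \eta>0,\quad 0\leq s<s'.
\end{equation}
To see this, take the balls of radius $2^j$ for $\EEE_j$ and their
successive differences for $\ZZZ_j$. The positive orthant is treated in
Section \ref{sec_put}. Write $\|v\|_b=\sup_{p,z}|v(p,z)|/b(z)$, define
$\|v\|_{\bar b}$ likewise, and set $R=c_r/(1-\lambda)$.

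\begin{lemma}\label{lemmaContraction}
  The operator $\TT$ is a $\lambda$-contraction for both $\|\cdot\|_b$ and
  $\|\cdot\|_{\bar b}$. It preserves the set $\mathcal V$ of functions
  that are convex in $z$ and satisfy $\|v\|_b\leq R$. Its fixed point
  $v^*$ belongs to $\mathcal V$.
\end{lemma}
\begin{proof}
  Assumption \ref{assContract} gives
  $|H^av(w,p,z)|\leq\|v\|_b\Lambda(w)b(z)$, and similarly for $\bar
  b$. This yields the contraction property and
  $\|\TT v\|_b\leq c_r+\lambda\|v\|_b$. Affine substitutions, integrals and
  maxima preserve convexity. Finally, $\mathcal V$ is closed.
\end{proof}

The fixed point $v^*$ is the value function of the decision process
\cite[Section 7.3]{bauerle_rieder}.

\section{Modified value iteration}
\label{sec_iteration}

\begin{defn}
  An $n$-point sampling is a probability measure
  $\nu=\sum_{k=1}^n\rho_k\delta_{w_k}$ on $\WWW$, where zero weights are
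  allowed. It is admissible if $\int\Lambda\dd\nu=\int\Lambda\dd\mu$.
\end{defn}

Let $\KK^{a,(n)}$ and $\TT^{(n)}$ be the operators obtained by putting an
admissible sampling in place of $\mu$. Lemma \ref{lemmaContraction}
applies to $\TT^{(n)}$ with the same $\lambda$. Denote its fixed point by
$v^{(n),*}$. No grid for the state is introduced, so that only the error
due to the sampling is measured.

\begin{lemma}\label{lemmaResidual}
  It holds that
  $\|v^{(n),*}-v^*\|_{\bar b}\leq(1-\lambda)^{-1}\|\TT^{(n)}v^*-\TT v^*\|_{\bar b}$.
\end{lemma}
\begin{proof}
  Write
  $v^{(n),*}-v^*=(\TT^{(n)}v^{(n),*}-\TT^{(n)}v^*)+(\TT^{(n)}v^*-\TT v^*)$
  and apply the contraction property to the first bracket.
\end{proof}

\begin{defn}
  Let $\BBB_d$ be the open Euclidean unit ball in $\RR^d$. The class
  $\CC_d$ consists of the convex $1$-Lipschitz functions $h$ on $\BBB_d$
  with $|h(0)|\leq1$.
\end{defn}

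\begin{lemma}\label{lemmaLipschitz}
  If $h$ is convex on $2\BBB_d$ and $|h|\leq m$ there, then
  $h/(2m)\in\CC_d$.
\end{lemma}
\begin{proof}
  A subgradient $g\neq0$ at $z\in\BBB_d$ satisfies
  $|g|\leq h(z+g/|g|)-h(z)\leq2m$.
\end{proof}

\section{Convergence}
\label{sec_convergence}

In this section, $C$ denotes absolute constants that may change from
line to line.

\subsection{Approximation via tangents}

Fix $h_1,\dots,h_N\in\CC_d$ and write $\mathbf h(z)=(h_i(z))_{i=1}^N$. For
each $i$ and $z$, select a subgradient $g_i(z)$ of $h_i$ at $z$, so that
$|g_i(z)|\leq1$. Collect the tangents at $y$ in the vector
$$
\mathbf t_y(z)=\big(h_i(y)+\langle g_i(y),z-y\rangle\big)_{i=1}^N,
$$
and define
$$
\Phi(z)=z+\frac1N\sum_{i=1}^Ng_i(z)\in2\BBB_d .
$$
The next lemma is the source of the number $3/2$ in the exponent.

\begin{lemma}\label{lemmaTangent}
  Suppose $|\Phi(z)-\Phi(y)|\leq\delta$ and let
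  $e=\mathbf h(z)-\mathbf t_y(z)$. Then
  $$
  |z-y|\leq\delta,\qquad e_i\geq0,\qquad \sum_ie_i\leq N\delta^2/4,\qquad
  |e|\leq\sqrt N\,\delta^{3/2}.
  $$
\end{lemma}
\begin{proof}
  The subgradient inequalities at $y$ and at $z$ give
  \begin{equation}\label{gap}
    0\leq e_i\leq\langle g_i(z)-g_i(y),z-y\rangle\leq2|z-y| .
  \end{equation}
  Put $u=z-y$ and $u'=N^{-1}\sum_i(g_i(z)-g_i(y))$. Then
  $|u+u'|\leq\delta$, and $\langle u,u'\rangle\geq0$ by \eqref{gap}. Hence
  $|u|\leq\delta$ and $4\langle u,u'\rangle\leq|u+u'|^2\leq\delta^2$. Summing
  \eqref{gap} gives $\sum_ie_i\leq N\delta^2/4$. Therefore
  $\sum_ie_i^2\leq2\delta\cdot N\delta^2/4\leq N\delta^3$.
\end{proof}

\begin{lemma}\label{lemmaChain}
  There are sets $U_0,U_1,\dots$ of unit vectors in $\RR^N$ with
  $|U_k|\leq2^{(k+9)d}$ such that, for all $x\in\RR^N$,
  $$
  \sup_{z\in\BBB_d}|\langle x,\mathbf h(z)\rangle|\leq
  8\sqrt N\sum_{k\geq0}2^{-3k/2}\max_{u\in U_k}|\langle x,u\rangle| .
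  $$
\end{lemma}
\begin{proof}
  Let $Y_k\subset\BBB_d$ be a maximal set whose images under $\Phi$ are
  more than $2^{-k}$ apart. Comparing volumes gives
  $|Y_k|\leq(5\cdot2^k)^d$. For each $z$, choose $y_k=y_k(z)\in Y_k$ with
  $|\Phi(z)-\Phi(y_k)|\leq2^{-k}$. For $k\geq1$, the point $\Phi(y_{k-1})$
  is within $3\cdot2^{-k}$ of $\Phi(y_k)$. Comparing volumes again, each
  value of $y_k$ leaves at most $4^d$ possibilities for $y_{k-1}$. So at
  most $(20\cdot2^k)^d$ pairs $(y_k,y_{k-1})$ occur as $z$ varies.

  Put $D_0(z)=\mathbf t_{y_0}(z)$ and
  $D_k(z)=\mathbf t_{y_k}(z)-\mathbf t_{y_{k-1}}(z)$ for $k\geq1$. Lemma
  \ref{lemmaTangent} and the bound $|\mathbf h(z)|\leq2\sqrt N$ show that
  $$
  \mathbf h(z)=\sum_{k\geq0}D_k(z),\qquad |D_k(z)|\leq4\sqrt N\,2^{-3k/2}.
  $$
  Each $\mathbf t_y$ is an affine map from $\RR^d$ to $\RR^N$. Thus the
  vectors $D_k(z)$ lie in a union of at most $(20\cdot2^k)^d$ nonzero
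  linear subspaces, each of dimension at most $d+1$. In the unit sphere
  of each subspace, take a $1/2$-net with at most $5^{d+1}$ points, and
  let $U_k$ be the union of these nets. Then
  $|U_k|\leq(500\cdot2^k)^d\leq2^{(k+9)d}$. The orthogonal projection of
  $x$ on any of the subspaces has length at most
  $2\max_{u\in U_k}|\langle x,u\rangle|$. Multiplying by the bound on
  $|D_k(z)|$ and summing over $k$ completes the proof.
\end{proof}

\subsection{Disturbance sampling}

Two known results are needed. The first is the partial colouring lemma
of Lovett and Meka.

\begin{lemma}\label{lemmaLM}
  Let $u_1,u_2,\dots\in\RR^N$ and $c_1,c_2,\ldots\geq0$ be finite or
  infinite sequences with $\sum_le^{-c_l^2/16}\leq N/16$. Then there is
  $x\in[-1,1]^N$, with $|x_i|=1$ for at least $N/2$ indices, such that
  $|\langle x,u_l\rangle|\leq c_l|u_l|$ for all $l$.
\end{lemma}
\begin{proof}
  This is proved in \cite{lovett_meka} for finitely many vectors and with
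  $|x_i|\geq1-\delta$ in place of $|x_i|=1$, for any small $\delta>0$. The
  stated form follows by compactness of the cube.
\end{proof}

\begin{lemma}\label{lemmaRichter}
  Given finitely many integrable functions on a probability space, there
  is a finitely supported probability measure under which they have the
  same integrals.
\end{lemma}
\begin{proof}
  This is the Richter--Tchakaloff theorem. See \cite{bayer_teichmann}.
\end{proof}

The next lemma colours countably many families of convex functions at
once. This is what allows for an unbounded state space. Throughout,
$(\omega_j)$ is a finite or countable family of positive numbers with
$\sum_j\omega_j\leq1$.

\begin{lemma}\label{lemmaColour}
  Let $h_{j,i}\in\CC_d$ for all $j$ and $i=1,\dots,N$, and let at most
  $N/32$ vectors in $\RR^N$ be given. There is $x\in[-1,1]^N$, orthogonal
  to the given vectors and with $x_i=-1$ for at least $N/4$ indices, such
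  that
  $$
  \sup_{z\in\BBB_d}\Big|\frac1N\sum_{i=1}^Nx_ih_{j,i}(z)\Big|\leq
  C\sqrt d\;\omega_j^{-3/(2d)}N^{-\gamma_d}\qquad\text{for all }j.
  $$
\end{lemma}
\begin{proof}
  Let $U_{j,k}$ be the sets from Lemma \ref{lemmaChain} for the family
  $(h_{j,i})_{i=1}^N$. Define the real number $s_j$, which may be negative, by
  $2^{(s_j+9)d}=\omega_jN/128$. Assign the threshold
  $$
  c_{j,k}=\sqrt{32d\,(k-s_j)^+}
  $$
  to every vector of $U_{j,k}$, and the threshold $0$ to the given
  vectors. Then
  $$
  \sum_{j,k}|U_{j,k}|\,e^{-c_{j,k}^2/16}\leq
  \sum_j\frac{\omega_jN}{128}\sum_{k\geq0}2^{-d|k-s_j|}\leq\frac N{32},
  $$
  and the given vectors contribute at most another $N/32$. Take $x$ from
  Lemma \ref{lemmaLM}. After a change of sign if necessary, at least
  $N/4$ of its coordinates equal $-1$. By Lemma \ref{lemmaChain},
  $$
  \sup_z\Big|\sum_ix_ih_{j,i}(z)\Big|\leq
  8\sqrt N\sum_{k>s_j}2^{-3k/2}\sqrt{32d\,(k-s_j)}\leq C\sqrt{dN}\,2^{-3s_j/2}.
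  $$
  Since $2^{-s_j}\leq2^{16}(\omega_jN)^{-1/d}$, the claim follows.
\end{proof}

\begin{theorem}\label{theoremSampling}
  Let $(\WWW,\mu)$ be a probability space, and let $L:\WWW\to(0,\infty)$
  and $\varphi_1,\dots,\varphi_q:\WWW\to\RR$ be integrable. Suppose each
  $h_j:\WWW\times\BBB_d\to\RR$ is measurable in $w$ and satisfies
  $h_j(w,\cdot)/L(w)\in\CC_d$ for all $w$. Then for every $n\geq64(q+2)$
  there is an $n$-point sampling $\nu$ such that
  $\int\varphi_l\dd\nu=\int\varphi_l\dd\mu$ for $l=1,\dots,q$ and
  $$
  \sup_{z\in\BBB_d}\Big|\int h_j(w,z)\,(\nu-\mu)(\mathrm{d}w)\Big|\leq
  C\sqrt d\,\Big(\int L\dd\mu\Big)\,\omega_j^{-3/(2d)}\,n^{-\gamma_d}
  \qquad\text{for all }j.
  $$
\end{theorem}
\begin{proof}
  The first two steps treat the case $L\equiv1$, for which
  $n\geq64(q+1)$ is enough.

  1) \emph{Reduction to finite support.} Put $\eta=n^{-\gamma_d}$. Since
  $|h_j|\leq2$, no probability measure makes an error larger than
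  $4$. Only finitely many $j$ satisfy $\omega_j^{-3/(2d)}\eta<4$. Apply
  Lemma \ref{lemmaRichter} to the $\varphi_l$ and to the functions
  $h_j(\cdot,z)$, for these $j$ and for $z$ in a finite $\eta/2$-net of
  $\BBB_d$. The resulting measure has error at most
  $\omega_j^{-3/(2d)}\eta$ for all $j$ and all $z\in\BBB_d$.

  2) \emph{Thinning.} Suppose the current measure has $M>n$ atoms. Let
  $w_1,\dots,w_N$ be its $N=\lfloor M/2\rfloor$ lightest atoms. Their
  weights satisfy $\rho_i\leq2/M\leq1/N$, so
  $$
  h_{j,i}:=N\rho_i\,h_j(w_i,\cdot)\in\CC_d .
  $$
  As $q+1\leq N/32$, Lemma \ref{lemmaColour} applies with the given
  vectors $(\rho_i)_i$ and $(\rho_i\varphi_l(w_i))_i$, $l=1,\dots,q$. Replace
  $\rho_i$ with $(1+x_i)\rho_i$ for $i\leq N$. The result is a probability
  measure, and the integrals of the $\varphi_l$ are unchanged. Because
  $N\geq M/3$, it has at most $11M/12$ atoms. The integral of
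  $h_j(\cdot,z)$ changes by $N^{-1}\sum_ix_ih_{j,i}(z)$, which is at most
  $C\sqrt d\,\omega_j^{-3/(2d)}M^{-\gamma_d}$ in absolute value.

  Repeat until at most $n$ atoms remain. The successive values of $M$
  exceed $n$ and decrease by a factor $11/12$ or less, while
  $\gamma_d\geq1/2$. So the terms $M^{-\gamma_d}$ add up to at most
  $Cn^{-\gamma_d}$.

  3) \emph{General $L$.} Let $\bar L=\int L\dd\mu$ and
  $\tilde\mu=(L/\bar L)\mu$. Apply the case already proved to $\tilde\mu$,
  the functions $h_j/L$, and the $q+1$ functions
  $1/L,\varphi_1/L,\dots,\varphi_q/L$. If $\tilde\nu$ is the resulting
  sampling, then $\nu=(\bar L/L)\tilde\nu$ has total mass one and has all
  the stated properties.
\end{proof}

Inequality \eqref{headline} is the case of the single function
$h(w,z)-h(w,0)$, with $q=1$ and $\varphi_1=h(\cdot,0)$.

\subsection{Convergence of fixed points}

The following is the main result on decision processes. Its second part
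shows that the rate can be reached without knowing $v^*$ in advance.

\begin{theorem}\label{theoremFixed}
  Let Assumptions \ref{assConvex}--\ref{assCover} hold. For $n\geq192$ and
  a suitable absolute constant $C$, put
  $$
  \varepsilon_n=\frac{C\,c_r\sqrt d\;(\Theta|\PPP||\AAA|)^{3/(2d)}}{(1-\lambda)^2}\;n^{-\gamma_d}.
  $$
  \begin{itemize}
  \item There is an admissible $n$-point sampling with
    $\|v^{(n),*}-v^*\|_{\bar b}\leq\varepsilon_n$.
  \item Start the modified value iteration at $v_0=0$. In step $i$, an
    admissible $n$-point sampling can be chosen from the model and the
    current iterate $v_i$ so that
    $\|v_i-v^*\|_{\bar b}\leq\lambda^iR+\varepsilon_n$ for all $i$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Fix $v\in\mathcal V$, and let $\psi_j$ be an affine map of $\BBB_d$ onto
  $\EEE_j$. For each triple $(j,p,a)$, define
  \begin{equation}\label{family}
    h_{j,p,a}(w,y)=\frac{H^av(w,p,\psi_j(y))}{2Rb_j},\qquad
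    \omega_{j,p,a}=\frac{(b_j/\bar b_j)^{2d/3}}{\Theta|\PPP||\AAA|}.
  \end{equation}
  The numbers $\omega_{j,p,a}$ sum to one. The numerator of $h_{j,p,a}$ is
  convex in $y\in2\BBB_d$ and bounded there by $R\Lambda(w)b_j$. By Lemma
  \ref{lemmaLipschitz}, Theorem \ref{theoremSampling} applies with
  $L=\varphi_1=\Lambda$. It gives an admissible sampling such that, for
  $z\in\ZZZ_j$,
  $$
  \beta\,|\KK^{a,(n)}v(p,z)-\KK^av(p,z)|\leq
  C\lambda R\sqrt d\;b_j\,\omega_{j,p,a}^{-3/(2d)}\,n^{-\gamma_d}.
  $$
  Now
  $b_j\,\omega_{j,p,a}^{-3/(2d)}=\bar b_j(\Theta|\PPP||\AAA|)^{3/(2d)}$ and
  $\bar b_j\leq\bar b(z)$. Therefore
  \begin{equation}\label{residual}
    \|\TT^{(n)}v-\TT v\|_{\bar b}\leq(1-\lambda)\varepsilon_n .
  \end{equation}

  Taking $v=v^*$ and using Lemma \ref{lemmaResidual} proves the first
  claim. For the second, let $v_{i+1}=\TT^{(n)}v_i$ with the sampling chosen
  for $v=v_i$. All iterates stay in $\mathcal V$ by Lemma
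  \ref{lemmaContraction}, and \eqref{residual} gives
  $$
  \|v_{i+1}-v^*\|_{\bar b}\leq\lambda\|v_i-v^*\|_{\bar b}+(1-\lambda)\varepsilon_n .
  $$
  Since $\|v^*\|_{\bar b}\leq R$, induction finishes the proof.
\end{proof}

In particular, $v^{(n),*}-\varepsilon_n\bar b$ and
$v^{(n),*}+\varepsilon_n\bar b$ are lower and upper bounding functions for
$v^*$. Their gap is $O(n^{-\gamma_d})$ on compact sets.

\section{Convexity in the disturbance}
\label{sec_random}

The bounding schemes in \cite{yee} also require convexity in $w$. This
section shows that such convexity yields the same exponent in the
dimension $d'$ of the disturbance, with a sampling that depends only on
$\mu$ and $\Lambda$. Randomized rules for convex integrands under the
uniform law on a cube were studied in \cite{novak_petras,knp}, and no
novelty is claimed for that case. Here the law is arbitrary and may be
concentrated near the unknown kinks. In this section, $C$ may depend on
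$d'$.

\begin{assumption}\label{assDisturbance}
  The law $\mu$ is concentrated on an open ball in $\RR^{d'}$, and $\WWW$ is
  the concentric open ball of twice the radius. The function $f$ is
  affine in $w$, and $\Lambda$ is bounded.
\end{assumption}

After rescaling, the smaller ball is $\BBB_{d'}$. Put $k=d'+3$. For a set
$G\subset\BBB_{d'}$ of $k$ points with arithmetic mean $\bar w$, define
$$
J_h(G)=\sum_{w\in G}h(w)-k\,h(\bar w).
$$
This is linear in $h$, zero for affine $h$, and nonnegative for convex
$h$. The next lemma plays the part that matchings with few crossings
\cite{chazelle_welzl} play in geometric discrepancy.

\begin{lemma}\label{lemmaGroups}
  Let $X\subset\BBB_{d'}$ have $N\geq2k$ points. There are
  $\delta\leq CN^{-1/d'}$ and a random $k$-point set $G\subset X$ of diameter
  at most $\delta$ such that
  $$
  \PP(w\in G)\leq2k/N\quad\text{for all }w\in X,\qquad
  \EE[J_h(G)]\leq k\delta^2\quad\text{for all }h\in\CC_{d'} .
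  $$
\end{lemma}
\begin{proof}
  Divide $[-2,2]^{d'}$ into $\lfloor(N/(2k))^{1/d'}\rfloor^{d'}$ equal
  cubes, and let $\delta$ be their diameter. Let $\mathcal Q$ be the set of
  laws of $G$ that satisfy the diameter condition and the first
  inequality. It is compact and convex.

  Fix $h\in\CC_{d'}$ and let $\Phi$ be the map of Lemma \ref{lemmaTangent} for
  this single function. Sort the points $w\in X$ by the cube containing
  $\Phi(w)$. Split each class into $k$-point sets, discarding fewer than
  $k$ points per class. At most $N/2$ points are discarded, so at least
  $N/(2k)$ disjoint sets $G$ remain. By Lemma \ref{lemmaTangent}, each has
  diameter at most $\delta$, and $h-\ell\leq\delta^2$ on $G$ for the selected
  tangent $\ell$ at any point of $G$. As $h\geq\ell$ everywhere,
  $J_h(G)=J_{h-\ell}(G)\leq k\delta^2$. The uniform law on these sets
  belongs to $\mathcal Q$.

  Thus $\sup_h\min_{\mathcal Q}\EE[J_h(G)]\leq k\delta^2$. The vectors
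  $(J_h(G))_G$, $h\in\CC_{d'}$, form a bounded convex set in a finite
  dimensional space, and the expectation is bilinear. The minimax theorem
  therefore gives one law in $\mathcal Q$ that works for every $h$.
\end{proof}

The random step in the next proof is the one used in balanced sampling
\cite{deville_tille}.

\begin{theorem}\label{theoremRandom}
  Let $\mu$ be any law on $\BBB_{d'}$, let $\Lambda$ be integrable, and let
  $n\geq4k$. There is a random admissible $n$-point sampling $\nu$ on
  $\BBB_{d'}$ such that, for every $h\in\CC_{d'}$ and $s\geq1$,
  $$
  \PP\Big(\Big|\int h\dd(\nu-\mu)\Big|>C\big(\sqrt s\,n^{-\gamma_{d'}}+s\,n^{-1-1/d'}\big)\Big)\leq2e^{-s}.
  $$
\end{theorem}
\begin{proof}
  1) \emph{Start.} Partition $\BBB_{d'}$ into finitely many Borel sets of
  diameter at most $n^{-2}$. Apply Lemma \ref{lemmaRichter} to their
  indicators and to $\Lambda$. This gives a finitely supported $\nu_0$ with
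  $|\int h\dd(\nu_0-\mu)|\leq n^{-2}\leq n^{-\gamma_{d'}}$ for all
  $h\in\CC_{d'}$.

  2) \emph{One round.} Suppose the current measure has $M>n$ atoms. Let
  $X$ consist of the $N=\lfloor M/2\rfloor$ lightest ones, whose weights
  $\rho_w$ are at most $1/N$. Draw $m=\lceil N/(8k^2)\rceil$ independent
  sets $G_1,\dots,G_m$ as in Lemma \ref{lemmaGroups}. Call $G_i$ isolated if
  it meets none of the others. Each $G_i$ fails to be isolated with
  probability at most $(m-1)\cdot2k^2/N\leq1/4$. By Markov's inequality,
  the event $A$ that at least $m/2$ sets are isolated has probability at
  least $1/2$. The sets actually used are drawn conditionally on $A$.

  For each isolated $G_i$, choose a nonzero $x\in\RR^{G_i}$ with
  $$
  \sum_wx_w=0,\qquad\sum_wx_ww=0,\qquad\sum_wx_w\Lambda(w)=0 .
  $$
  This is possible because $k=d'+3$. The numbers $\tau$ with
  $\rho_w+\tau x_w\geq0$ on $G_i$ form a compact interval with $0$ in its
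  interior. Choose $\tau$ at random among its two endpoints, with mean zero
  and independently for different $i$, and replace $\rho_w$ with
  $\rho_w+\tau x_w$. The total mass and the integral of $\Lambda$ are
  preserved. At least $m/2\geq M/(48k^2)$ atoms disappear.

  3) \emph{The error of one round.} Fix $h\in\CC_{d'}$ and
  $|t|\leq n^{1+1/d'}$, and let $\Delta$ be the change in the integral of
  $h$. If $\ell$ is a tangent at the mean of $G_i$, then $h-\ell\geq0$ and
  $\sum_{G_i}(h-\ell)=J_h(G_i)$. The move on $G_i$ preserves the integral of
  $\ell$ and changes each weight by at most $k/N$. Its contribution to
  $\Delta$ is therefore centred and bounded by $kJ_h(G_i)/N$. Also
  $J_h(G_i)\leq k\delta$, since $h$ is $1$-Lipschitz. Hoeffding's lemma gives
  $$
  \EE[e^{t\Delta}\mid G_1,\dots,G_m]\leq
  Y:=\exp\Big(\theta\sum_{i=1}^mJ_h(G_i)\Big),\qquad
  \theta=\frac{t^2k^3\delta}{2N^2}.
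  $$
  Because $N\geq n/3$, the restriction on $t$ implies
  $\theta J_h(G_i)\leq C$. Hence $e^{\theta J_h(G_i)}\leq1+C\theta J_h(G_i)$. Before
  conditioning on $A$, independence and Lemma \ref{lemmaGroups} yield
  $$
  \EE[Y]\leq\exp(Cm\theta\delta^2)\leq\exp(Ct^2N^{-1-3/d'}).
  $$
  Since $Y\geq1$, it holds that
  $\EE[Y\mid A]\leq1+2(\EE[Y]-1)\leq\EE[Y]^2$. So, conditionally on the
  earlier rounds,
  $$
  \EE[e^{t\Delta}]\leq\exp(Ct^2M^{-2\gamma_{d'}}).
  $$

  4) \emph{All rounds.} Stop when at most $n$ atoms remain, and call the
  result $\nu$. The values of $M$ decrease geometrically, so
  $\sum M^{-2\gamma_{d'}}\leq Cn^{-2\gamma_{d'}}$ surely. The running product of
  the factors $\exp(t\Delta-Ct^2M^{-2\gamma_{d'}})$ is a supermartingale.
  Therefore
  $$
  \EE\exp\Big(t\int h\dd(\nu-\nu_0)\Big)\leq\exp(Ct^2n^{-2\gamma_{d'}}).
  $$
  Apply Markov's inequality with
  $t=\pm\min(\sqrt s\,n^{\gamma_{d'}},\,n^{1+1/d'})$.
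\end{proof}

\begin{theorem}\label{theoremRandomFixed}
  Let Assumptions \ref{assConvex}--\ref{assDisturbance} hold and use the
  sampling of Theorem \ref{theoremRandom}. If $d'\geq2$, then with
  probability at least $1-1/n$,
  $$
  \|v^{(n),*}-v^*\|_{\bar b}\leq C'\,n^{-\gamma_{d'}}\sqrt{\log n},
  $$
  where $C'$ does not depend on $n$. For $d'=1$, the same holds with
  $\log n$ in place of $\sqrt{\log n}$.
\end{theorem}
\begin{proof}
  Take the functions and weights in \eqref{family} with $v=v^*$. By Lemma
  \ref{lemmaLipschitz}, $h_{j,p,a}/\sup\Lambda$ belongs to $\CC_{d'}$ as a
  function of $w$ and to $\CC_d$ as a function of $y$. Let $y$ run over an
  $n^{-2}$-net of $\BBB_d$ with at most $(3n^2)^d$ points. Apply Theorem
  \ref{theoremRandom} at each $(j,p,a,y)$ with
  $$
  s_j=\log\big(2n(3n^2)^d/\omega_{j,p,a}\big).
  $$
  The failure probabilities add up to at most $1/n$. Outside the failure
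  event, for all $z\in\ZZZ_j$,
  $$
  |\KK^{a,(n)}v^*(p,z)-\KK^av^*(p,z)|\leq
  C'b_j\big(\sqrt{s_j}\,n^{-\gamma_{d'}}+s_j\,n^{-1-1/d'}+n^{-2}\big).
  $$
  The ratios $\bar b_j/b_j$ are bounded below by $\Theta^{-3/(2d)}$. It
  follows that $b_js_j\leq C'\bar b_j\log n$ and
  $b_j\sqrt{s_j}\leq C'\bar b_j\sqrt{\log n}$. Finally,
  $1+1/d'\geq\gamma_{d'}$, with strict inequality for $d'\geq2$. Lemma
  \ref{lemmaResidual} gives the result.
\end{proof}

\section{Lower bounds on the error}
\label{sec_lower}

\subsection{The exponent}

The optimality of the exponent is inherited from zonoids.

\begin{lemma}\label{lemmaBLM}
  For each $d\geq1$ there is $c_d>0$ such that all
  $u_1,\dots,u_m\in\RR^{d+1}$ satisfy
  $$
  \sup_{|x|=1}\Big|\sum_{i=1}^m|\langle u_i,x\rangle|-1\Big|\geq c_d\,m^{-\gamma_d}.
  $$
\end{lemma}
\begin{proof}
  This is the lower bound of \cite{blm} for approximating the Euclidean
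  ball by a sum of $m$ segments, written with support functions. See also
  \cite[Section 1]{siegel}. For $d=1$ it is the elementary bound for
  polygons with at most $2m$ sides.
\end{proof}

\begin{theorem}\label{theoremLower}
  For every $d\geq1$ and $\beta\in(0,1)$, there are $c>0$ and a process
  satisfying Assumptions \ref{assConvex}--\ref{assDisturbance} with $d'=d$
  such that, for every $n$ and every $n$-point sampling,
  $$
  \max_{p\in\PPP,\;z\in[-1,1]^d}|v^{(n),*}(p,z)-v^*(p,z)|\geq c\,n^{-\gamma_d}.
  $$
\end{theorem}
\begin{proof}
  Let $U=(U_0,U')$ be uniform on the unit sphere of $\RR\times\RR^d$, and
  let $\Sigma$ be the set of unit vectors $u$ with $u_0=\max_i|u_i|$. Define
  the law $\mu$ on $[-1,1]^d$ by
  $$
  \int g\dd\mu=c_0\,\EE[U_0\,g(U'/U_0);\,U\in\Sigma],
  $$
  where $c_0$ is a normalizing constant. For $x\in\RR^{d+1}$, it holds that
  $$
  F(x):=\int|\langle(1,w),x\rangle|\,\mu(\mathrm{d}w)
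  =c_0\,\EE[\,|\langle U,x\rangle|;\,U\in\Sigma].
  $$
  The images of $\pm\Sigma$ under the $d+1$ cyclic shifts $\sigma$ of the
  coordinates tile the sphere up to null sets. So $\sum_\sigma F(\sigma x)$ is
  a positive multiple of $|x|$. Let $F_n$ be defined like $F$ from an
  $n$-point sampling. Then $\sum_\sigma F_n(\sigma x)$ is a sum of $(d+1)n$
  terms of the form $|\langle u_i,x\rangle|$, and Lemma \ref{lemmaBLM} gives
  \begin{equation}\label{sphere}
    \sup_{|x|=1}|F_n(x)-F(x)|\geq c\,n^{-\gamma_d}.
  \end{equation}

  Choose $\WWW$ as in Assumption \ref{assDisturbance}, and $\kappa>0$ with
  $\kappa|(1,w)|\leq1$ on $\WWW$. Take one action, $\ZZZ=\RR^d$ and
  $\PPP=\{0,\dots,d,\mathrm{pay},\mathrm{end}\}$. For $p\in\{0,\dots,d\}$,
  let $\iota_p(z)\in\RR^{d+1}$ be $z$ with an entry $1$ inserted in position
  $p$. From such a $p$ the process moves to ``pay'', with
  $$
  f(w,p,z)=\big(\kappa\langle(1,w),\iota_p(z)\rangle,0,\dots,0\big).
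  $$
  From ``pay'' and ``end'' it moves to ``end'', with $f=0$. The reward is
  $|z_1|$ in ``pay'' and zero otherwise. Since $|f|\leq1+|z|$, the
  assumptions hold with \eqref{polyWeights}, $s=1$, $s'=2$,
  $\Lambda=(1+\eta)^2$ and $\eta$ small. Every sampling is admissible, and
  $$
  v^{(n),*}(p,z)-v^*(p,z)=\beta\kappa\,(F_n-F)(\iota_p(z)),\qquad p=0,\dots,d .
  $$
  Every unit vector equals $\pm\iota_p(z)/|\iota_p(z)|$ for some $p$ and some
  $z\in[-1,1]^d$. As $|\iota_p(z)|\geq1$, the claim follows from
  \eqref{sphere}.
\end{proof}

Unused coordinates can be added to the state or to the disturbance in
this example. Hence Theorems \ref{theoremFixed}, \ref{theoremRandomFixed}
and \ref{theoremLower} show that the optimal exponent under Assumptions
\ref{assConvex}--\ref{assDisturbance} is
$$
\frac12+\frac{3}{2\min(d,d')} .
$$

\subsection{The dimension factor}

The factor $\sqrt d$ in \eqref{headline} is also needed. The proof uses
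Feldman's encoding of binary patterns in convex functions \cite{feldman}.

\begin{theorem}\label{theoremDimension}
  There is an absolute $c>0$ such that the following holds for all large
  $d$ and $d\leq n\leq e^{cd}$. There are $h_1,\dots,h_{2n}\in\CC_d$ whose
  average is at uniform distance at least $c\sqrt{d/n}$ from every convex
  combination of $n$ of them.
\end{theorem}
\begin{proof}
  For an absolute $c_1>0$, there are at least $e^{c_1d}$ unit vectors $u_j$
  with pairwise inner products at most $1/2$. Take independent uniform
  signs $\xi_{ij}$ and set
  $$
  h_i(z)=\max\Big(0,\max_{j:\,\xi_{ij}=1}\big(\langle u_j,z\rangle-\tfrac12\big)\Big).
  $$
  Then $h_i\in\CC_d$ and $h_i(u_j)=(1+\xi_{ij})/4$. Let $\rho$ be a probability
  vector with at most $n$ nonzero entries, and put $x_i=\rho_i-1/(2n)$. By
  continuity, its uniform error is at least
  $\frac14\max_j|\sum_ix_i\xi_{ij}|$.

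  At least $n$ of the $x_i$ equal $-1/(2n)$. A sum of $n$ independent signs
  is at least $\sqrt{ns}$ with probability at least $e^{-Cs}$ for
  $1\leq s\leq n$, and the sum of the remaining terms is symmetric. Take
  $s=c_2d$ with $c_2>0$ small. Then
  $$
  \PP\Big(\Big|\sum_ix_i\xi_{ij}\Big|\geq\tfrac12\sqrt{c_2d/n}\Big)\geq\tfrac12e^{-c_1d/2}.
  $$
  These events are independent in $j$. So they all fail with probability
  at most $\exp(-\frac12e^{c_1d/2})$. At most $(n^2+1)^{2n}$ vectors $\rho$
  have all entries in $n^{-2}\mathbb Z$. If $n\leq e^{c_1d/4}$ and $d$ is
  large, a union bound gives signs for which each of them has error at
  least $\frac18\sqrt{c_2d/n}$. Any other $\rho$ is within
  $\ell^1$-distance $1/n$ of one of these, and $1/n$ is negligible against
  $\sqrt{d/n}$.
\end{proof}

\subsection{Choice of sampling}

Consider a single action and a single discrete state, with $f(w,z)=w$,
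$r(z)=|z|^2$ and $W$ uniform on $[0,1]^d$. All four assumptions hold, by
\eqref{polyWeights} with $s=2$, $s'=3$ and $\eta$ small. For any sampling,
$$
v^*-v^{(n),*}=\frac{\beta}{1-\beta}\int|w|^2\,(\mu-\nu)(\mathrm{d}w).
$$
Under Monte Carlo sampling, this has order $n^{-1/2}$. Under local
averages on any partition, the integral equals the mean square error of
the partition. That error is at least of order $n^{-2/d}$, because $n$
balls whose radius is a small multiple of $n^{-1/d}$ cover at most half
of the cube. Now $\gamma_d>2/d$ exactly when $d\geq2$. So local averages
miss the optimal order in every dimension above one, even when the
partition is chosen as well as possible.

\section{Examples}
\label{sec_examples}

In this section, $C$ is again an absolute constant.

\subsection{Perpetual Bermudan options}
\label{sec_put}

Let $\ZZZ=\WWW=(0,\infty)^d$, and let each asset price be multiplied by the
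corresponding coordinate of $W$ in every period. The discrete component
records whether the option has been exercised. The payoff may be any
bounded convex function, such as the basket put
$(K-d^{-1}\sum_iz_i)^+$. Assume only that $\EE|\log W|^2<\infty$, where the
logarithm is taken coordinatewise. This covers the Black--Scholes model
with any correlations and without truncation. Set
$$
b=1,\qquad\bar b(z)=(1+\eta|\log z|)^2,\qquad\Lambda(w)=(1+\eta|\log w|)^2 .
$$
For any $\beta<1$, Assumption \ref{assContract} holds once $\eta$ is small.

Choose $s>0$ with $\sqrt d\,(e^s-1)\leq1/2$. The box $[1,e^s)^d$ then lies
in the open ball of radius $1/2$ about $(1,\dots,1)$, and the double of
that ball lies in $\ZZZ$. For $j\in\mathbb Z^d$, let $\ZZZ_j$ and $\EEE_j$ be
the images of the box and the ball under
$\mathrm{diag}(e^{sj_1},\dots,e^{sj_d})$. Then $\Theta$ is at most a multiple of
$\sum_j(1+|j|)^{-4d/3}<\infty$. Theorem \ref{theoremFixed} thus gives $n$
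scenarios for the returns that reproduce the option price within
$O(n^{-\gamma_d})$, uniformly on compact sets. The orders for one, two and
three assets are $n^{-2}$, $n^{-5/4}$ and $n^{-1}$.

\subsection{Partially observable processes}

The extension to partial observation is raised at the end of
\cite{yee}. Consider $d+1$ hidden states, reward vectors
$r_a\in[-1,1]^{d+1}$, and observations in an arbitrary space $\WWW$. Let
$M^a(w)$ be the matrix whose entry $(i',i)$ is the density of moving from
$i$ to $i'$ and observing $w$, with respect to a probability measure
$\mu$. Each column sum has integral one. In terms of unnormalized beliefs,
the Bellman equation reads
\begin{equation}\label{pomdp}
  v(z)=\max_{a\in\AAA}\Big(\langle r_a,z\rangle+\beta\int v(M^a(w)z)\,\mu(\mathrm{d}w)\Big).
\end{equation}

\begin{theorem}
  Let $n\geq64(d+3)$. For each action, one can select $n$ observations
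  $w_k$ and weights $\rho_k$ so that the matrices $\rho_kM^a(w_k)$ define a
  partially observable process with $n$ observations. Its value function
  is within $Cd^{3/2}(1-\beta)^{-2}n^{-\gamma_d}$ of the original one at
  every belief.
\end{theorem}
\begin{proof}
  Since $\int|M^a(w)z|_1\,\mu(\mathrm{d}w)\leq|z|_1$, the right side of
  \eqref{pomdp} is a $\beta$-contraction on the sublinear functions on
  $\RR^{d+1}$, for the norm $\sup_z|v(z)|/|z|_1$. So its fixed point is
  sublinear and satisfies $|v(z)|\leq|z|_1/(1-\beta)$.

  Let $\psi$ map $\BBB_d$ isometrically onto the unit ball about the
  barycentre in the affine hull of the belief simplex. This ball contains
  the simplex. Fix $a$, and let $S(w)$ be the sum of the entries of
  $M^a(w)$. Apply Theorem \ref{theoremSampling} to
  $h(w,y)=v(M^a(w)\psi(y))$, with $L=(1+S)/(1-\beta)$ and with the $d+1$
  column sums as the $\varphi_l$. Here $\int L\dd\mu=(d+2)/(1-\beta)$. The
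  column sums keep integral one, so the sampled matrices define a process
  whose Bellman operator is again a $\beta$-contraction for the supremum
  norm over beliefs. The argument of Lemma \ref{lemmaResidual} concludes.
\end{proof}

\subsection{Minkowski sums}

Let $K(w)\subset\RR^{d+1}$ be nonempty compact convex sets whose support
functions $\sigma(w,x)$ are measurable in $w$. Suppose that
$\|K(w)\|=\max_{y\in K(w)}|y|$ is integrable. The mean $\EE K$ is the convex
set with support function $\int\sigma(w,x)\,\mu(\mathrm{d}w)$. When the sets
are segments, the order in the next theorem is that of Matou\v{s}ek and
Siegel \cite{matousek,siegel}.

\begin{theorem}
  For $n\geq128$, there is an $n$-point sampling such that the Hausdorff
  distance between $\EE K$ and $\sum_k\rho_kK(w_k)$ is at most
  $C\sqrt d\;\EE\|K\|\;n^{-\gamma_d}$.
\end{theorem}
\begin{proof}
  Assume $\EE\|K\|>0$. Let $u$ run over a $1/2$-net of the unit sphere with
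  at most $5^{d+1}$ points, and let $Q_u$ be a linear isometry of $\RR^d$
  onto $u^\perp$. Every unit vector equals $(u+Q_uz)/|u+Q_uz|$ for some $u$
  and some $z\in\BBB_d$, and $|u+Q_uz|\geq1$. Apply Theorem
  \ref{theoremSampling} with
  $$
  h_u(w,z)=\sigma(w,u+Q_uz),\qquad L=\|K\|+\EE\|K\|,\qquad\omega_u=5^{-(d+1)} .
  $$
  Here $\omega_u^{-3/(2d)}\leq125$. The Hausdorff distance is the uniform
  distance between the support functions on the unit sphere, so the claim
  follows.
\end{proof}

\section{Final thoughts}
\label{sec_conclusion}

Under convexity, the number of scenarios needed for a uniformly accurate
value function is governed by the dimension of the state. Its worst case
order is $\varepsilon^{-2d/(d+3)}$, and this order already occurs in a
problem with one period and a piecewise linear payoff. Since Theorem
\ref{theoremSampling} concerns arbitrary convex integrands, it applies
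equally to the recourse function of a two-stage convex program with $d$
first-stage variables, whenever that function has an integrable Lipschitz
constant.

Two points are not settled here. First, the theorems count scenarios and
say nothing about the cost of finding them. Lemma \ref{lemmaLM} has an
efficient algorithmic proof, but the construction starts from a fine
discretization of $\mu$. Second, when $d'<d$, the logarithmic factor in
Theorem \ref{theoremRandomFixed} is not matched by the lower bound.

\begin{thebibliography}{99}

\bibitem{bauerle_rieder}
N.~B\"auerle and U.~Rieder, \emph{Markov decision processes with
  applications to finance}, Springer, Heidelberg, 2011.

\bibitem{bayer_teichmann}
C.~Bayer and J.~Teichmann, \emph{The proof of Tchakaloff's theorem},
Proc. Amer. Math. Soc. \textbf{134} (2006), 3035--3040.

\bibitem{bl}
J.~Bourgain and J.~Lindenstrauss, \emph{Distribution of points on spheres
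  and approximation by zonotopes}, Israel J. Math. \textbf{64} (1988),
25--31.

\bibitem{blm}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman, \emph{Approximation of
  zonoids by zonotopes}, Acta Math. \textbf{162} (1989), 73--141.

\bibitem{chazelle_welzl}
B.~Chazelle and E.~Welzl, \emph{Quasi-optimal range searching in spaces of
  finite VC-dimension}, Discrete Comput. Geom. \textbf{4} (1989), 467--489.

\bibitem{chen_isik_milz}
X.~Chen, E.~S. Isik, and J.~Milz, \emph{Asymptotic analysis of empirical
  dynamic programming in infinite-horizon stochastic optimal control},
arXiv:2607.21520 (Preprint).

\bibitem{deville_tille}
J.-C. Deville and Y.~Till\'e, \emph{Efficient balanced sampling: the cube
  method}, Biometrika \textbf{91} (2004), 893--912.

\bibitem{dudley}
R.~M. Dudley, \emph{Metric entropy of some classes of sets with
  differentiable boundaries}, J. Approx. Theory \textbf{10} (1974),
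227--236.

\bibitem{dupacova}
J.~Dupa\v{c}ov\'a, N.~Gr\"owe-Kuska, and W.~R\"omisch, \emph{Scenario
  reduction in stochastic programming}, Math. Program. \textbf{95} (2003),
493--511.

\bibitem{feldman}
V.~Feldman, \emph{Generalization of ERM in stochastic convex optimization:
  the dimension strikes back}, Advances in Neural Information Processing
Systems \textbf{29} (2016).

\bibitem{henrion_romisch}
R.~Henrion and W.~R\"omisch, \emph{Problem-based optimal scenario
  generation and reduction in stochastic programming}, Math. Program.
\textbf{191} (2022), 183--205.

\bibitem{hinz}
J.~Hinz, \emph{Optimal stochastic switching under convexity assumptions},
SIAM J. Control Optim. \textbf{52} (2014), no.~1.

\bibitem{jlls}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford, \emph{Sparsifying
  sums of norms}, Proc. 64th IEEE Symposium on Foundations of Computer
Science, 2023.

\bibitem{knp}
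C.~Katscher, E.~Novak, and K.~Petras, \emph{Quadrature formulas for
  multivariate convex functions}, J. Complexity \textbf{12} (1996), 5--16.

\bibitem{lovett_meka}
S.~Lovett and R.~Meka, \emph{Constructive discrepancy minimization by
  walking on the edges}, SIAM J. Comput. \textbf{44} (2015), 1573--1582.

\bibitem{matousek}
J.~Matou\v{s}ek, \emph{Improved upper bounds for approximation by
  zonotopes}, Acta Math. \textbf{177} (1996), 55--73.

\bibitem{minty}
G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke
Math. J. \textbf{29} (1962), 341--346.

\bibitem{novak_petras}
E.~Novak and K.~Petras, \emph{Optimal stochastic quadrature formulas for
  convex functions}, BIT \textbf{34} (1994), 288--294.

\bibitem{pflug_pichler}
G.~Ch. Pflug and A.~Pichler, \emph{Approximation of multistage stochastic
  processes}, arXiv:2611.35763 (Preprint).

\bibitem{shapiro}
A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on
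  stochastic programming: modeling and theory}, SIAM, Philadelphia, 2009.

\bibitem{siegel}
J.~W. Siegel, \emph{Optimal approximation of zonoids and uniform
  approximation by shallow neural networks}, arXiv:2307.15285.

\bibitem{yee_finite}
J.~Yee, \emph{Convex function approximations for Markov decision
  processes}, arXiv:1712.00970 (Preprint).

\bibitem{yee}
J.~Yee, \emph{Value iteration for approximate dynamic programming under
  convexity}, arXiv:1802.07243 (Preprint).

\end{thebibliography}

\end{document}
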